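\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{myDef}{Definition}
\newtheorem{myTheo}{Theorem}
\newtheorem{myLem}{Lemma}
\newtheorem{myCor}{Corollary}
\newtheorem{myRem}{Remark}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ii}{\mathbf{i}}

\begin{document}
\title{Size-Independent Stabilization of Heterogeneous Platoons with Predecessor Sensing and Bounded-Range Directed Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the information flow in a heterogeneous platoon is acyclic, stability can be checked one vehicle at a time. Directed cycles destroy this decomposition, and they can destabilize any fixed gains as the platoon grows. This paper extends the known acyclic stability region for third-order vehicles with static relative feedback to all directed graphs with a spanning tree rooted at the leader. Vehicles on cycles receive two further inequalities, which are sufficient for stability and involve one scalar index of their strongly connected component. We prove that this index is at most $8r^8\Delta^r$, whatever the platoon size, if each vehicle senses its predecessor and uses at most $\Delta$ neighbors, and links on cycles span at most $r$ positions ($r,\Delta\ge2$). For these topologies and a compact family of lags $\tau$, velocity gains $k_v$ and acceleration gains $k_a$, we then obtain an exact criterion. Every range $r$ admits a size-independent interval $(0,\bar k)$ of stabilizing position gains if and only if $k_v>0$ and $\tau k_v-k_a\le1/(2\Delta)$ throughout the family. When the last inequality is strict, the largest $\bar k$ is $\Delta^{-r}$ up to a factor polynomial in $r$.
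\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{V}{ehicle} platoons combine on-board sensing with wireless communication. A radar supplies the motion of the predecessor, while the radio adds links to nearby vehicles, ahead or behind. These links need not be reciprocal or regularly arranged, and the vehicles need not be alike. It is therefore desirable to have feedback gains that remain stabilizing when the length, composition and topology of the platoon are unknown.

For identical vehicles, the closed loop splits along the eigenvalues of the grounded Laplacian~\cite{fax}. Stability regions are known for real spectra~\cite{zheng16} and, in terms of the eigenvalues, for complex spectra~\cite{li19}. Complex eigenvalues are a serious obstacle. Tegling \emph{et al.}~\cite{tegling} proved that fixed gains for second-order consensus fail on growing directed rings and on other families with suitable complex eigenvalues approaching the origin. They also remarked that formations on a line escape this problem. Serial consensus~\cite{hansson} avoids the fragility by changing the controller and using multi-hop information.

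For heterogeneous vehicles, Zheng, Bian, Li and Li~\cite{source} found the exact stability region on directed acyclic graphs (DAGs). Their proof uses a triangular structure that one cycle removes. Lestas and Vinnicombe~\cite{lestas} gave scalable conditions for symmetric bidirectional strings. On general directed graphs, Proskurnikov and Mazo~\cite{prosk} obtained a local condition for input-feedforward passive agents. A vehicle with relative position feedback has a double pole at the origin and is not such an agent, and their platoon application broadcasts the leader's speed. The phase conditions of Wang \emph{et al.}~\cite{wang} assume semisimple imaginary-axis modes, which also excludes the double integrator. The recent quasi-local bounds of~\cite{kast} involve the algebraic connectivity, which vanishes along long strings. To our knowledge, it has not been established whether fixed gains can tolerate arbitrary directed links of bounded range, even for identical vehicles.

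In this paper, we keep the model and controller of~\cite{source} and allow directed cycles. The contributions are as follows.
\begin{enumerate}
\item We associate an asymmetry index $\gamma$ with each strongly connected component. With predecessor sensing, at most $\Delta\ge2$ neighbors per vehicle and range $r\ge2$ on cycles, we prove $\gamma\le8r^8\Delta^r$ for every platoon size (Theorem~\ref{th:index}). No symmetry, balance or periodicity is assumed.
\item We give an explicit stability region for every directed graph with a spanning tree rooted at the leader (Theorem~\ref{th:region}). It is exact for vehicles outside cycles and sufficient for those on cycles. On a DAG it is the region of~\cite[Theorem~2]{source}. Closed-form gains follow (Corollary~\ref{cor:design}).
\item For the topologies in 1) and compact families of vehicles, we characterize exactly when small position gains give size-independent stability at every range. When the criterion holds strictly, we also determine the exponential rate at which the position gain must decrease with the range (Theorem~\ref{th:exact}).
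\end{enumerate}

Section~\ref{sec:problem} describes the model. Section~\ref{sec:index} bounds the asymmetry index, and Section~\ref{sec:region} treats stability and synthesis. Two examples appear in Section~\ref{sec:examples}, followed by conclusions in Section~\ref{sec:concl}.

\emph{Notations}: The imaginary unit is $\ii$, and $y^*$ is the conjugate transpose of $y$. We write $e_i$ for the $i$-th unit vector and $\mathbf 1$ for the all-ones vector. A polynomial is Hurwitz if all its roots have negative real parts.

\section{Problem Statement: Heterogeneous Platoons with Directed Cycles}\label{sec:problem}

\subsection{Platoon Model}
A leader, indexed by $0$, travels at constant speed. The followers $1,\dots,N$ are numbered from front to rear. Their positions obey
\[
\tau_i\dddot p_i+\ddot p_i=u_i,\qquad \tau_i>0 .
\]
For a desired gap $d_0$, the tracking errors are $\hat p_i=p_i-p_0+id_0$.

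Set $a_{ij}=1$ if follower $i$ uses the state of vehicle $j\in\{0,\dots,N\}\setminus\{i\}$, and $a_{ij}=0$ otherwise. In the first case we say that $i$ \emph{listens to} $j$ over a link of length $|i-j|$. The controller is
\[
u_i=-k_i\!\left(\tfrac{d}{dt}\right)\sum_{j=0}^Na_{ij}(\hat p_i-\hat p_j),
\]
where $k_i(s)=k_{ia}s^2+k_{iv}s+k_{ip}$. An unmeasured state corresponds to a zero gain.

Let $g_i=\sum_{j=0}^Na_{ij}$. The grounded Laplacian $G\in\mathbb R^{N\times N}$ has diagonal entries $g_i$ and off-diagonal entries $-a_{ij}$. The platoon is asymptotically stable, or \emph{stable} for short, exactly when
\begin{equation}\label{eq:char}
\det\bigl(\diag\{\tau_is^3+s^2\}+\diag\{k_i(s)\}\,G\bigr)
\end{equation}
is Hurwitz. We assume throughout that the graph has a spanning tree rooted at the leader. Without one, $G$ is singular and~\eqref{eq:char} vanishes at $s=0$.

A \emph{component} is a strongly connected component of the followers' graph. It is \emph{cyclic} if it has at least two vehicles. Ordering the components topologically makes $G$ block triangular, so~\eqref{eq:char} is a product over components. A vehicle on no cycle contributes the cubic $\tau_is^3+s^2+g_ik_i(s)$, which is Hurwitz if and only if
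\begin{equation}\label{eq:dag}
k_{ip}>0,\quad 1+g_ik_{ia}>0,\quad k_{iv}>\frac{\tau_ik_{ip}}{1+g_ik_{ia}} .
\end{equation}
This is the stability region of~\cite[Theorem~2]{source}.

\subsection{Size-Independent Design}
\begin{myDef}\label{def:class}
For integers $r,\Delta\ge2$, the class $\mathbb G(r,\Delta)$ consists of the topologies, of any size $N$, with the following properties.
\begin{enumerate}
\item[(A1)] There is a spanning tree rooted at the leader, and $g_i\le\Delta$ for all $i$.
\item[(A2)] Links inside a component have length at most $r$.
\item[(A3)] In each component, every vehicle except the foremost listens to the nearest member of that component ahead of it.
\end{enumerate}
\end{myDef}

Every DAG satisfying (A1) belongs to this class. If each follower listens to its predecessor, then a spanning tree exists and each component consists of consecutive vehicles, so (A3) is automatic. Links from the leader may have any length. We ask which gains stabilize all heterogeneous platoons in $\mathbb G(r,\Delta)$ at once.

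\section{Asymmetry of Bounded-Range Topologies}\label{sec:index}

\subsection{The Asymmetry Index}
Fix a cyclic component and relabel its vehicles $1,\dots,n$ from front to rear. This does not lengthen any link. Let $H$ be the corresponding principal submatrix of $G$. It is irreducible, and its row sums are nonnegative and not all zero. Hence it is a nonsingular M-matrix: its eigenvalues have positive real parts, $H^{-1}$ is entrywise positive, and its principal submatrices have nonnegative inverses~\cite[Ch.~6]{berman}. Put
\[
h=H^{-1}e_1,\quad \tilde h=H^{-T}e_1,\quad \pi_i=\tilde h_i/h_i,\quad m_i=h_i\tilde h_i .
\]
With $\Pi=\diag\{\pi_i\}$ and $y\in\mathbb C^n$, define
\[
\|y\|_\pi^2=y^*\Pi y,\qquad W(y)=y^*\Pi H^{-1}y .
\]

We use the two-sided scaling $M=\diag\{\tilde h_i\}H\diag\{h_i\}$, known for Markov chains as a Doob transform. Its diagonal entries are $g_im_i$, and its off-diagonal entries are $-F_{ij}$ with $F_{ij}=\tilde h_ia_{ij}h_j$. Since $h_1=\tilde h_1$,
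\begin{equation}\label{eq:balance}
M\mathbf 1=M^T\mathbf 1=h_1e_1 .
\end{equation}
Consequently, for $\xi\in\mathbb C^n$,
\begin{equation}\label{eq:energy}
E(\xi):=\Re\xi^*M\xi=\tfrac12\sum_{i,j}F_{ij}|\xi_i-\xi_j|^2+h_1|\xi_1|^2 .
\end{equation}
Given $y$, set $f_i=\tilde h_iy_i$, $K=M^{-1}$, $\xi=Kf$ and $\tilde\xi=K^Tf$. Then
\begin{equation}\label{eq:dict}
\begin{gathered}
W(y)=f^*Kf,\qquad \|y\|_\pi^2=\sum_i|f_i|^2/m_i,\\
\Re W(y)=E(\xi)=E(\tilde\xi).
\end{gathered}
\end{equation}
The last equality holds because $E(\tilde\xi)=\Re\tilde\xi^*M^T\tilde\xi=\Re f^*Kf$.

The first lemma is a grounded version of an estimate in~\cite[Corollary~19]{prosk}.

\begin{myLem}\label{lem:real}
For all $y$, $\Re W(y)\ge\sum_i\pi_i|y_i|^2/(2g_i)$.
\end{myLem}
\begin{IEEEproof}
By~\eqref{eq:balance}, $f_i=\sum_jF_{ij}(\xi_i-\xi_j)$, with an extra term $h_1\xi_1$ when $i=1$. The coefficients sum to $g_im_i$. The Cauchy--Schwarz inequality and~\eqref{eq:energy} give $\sum_i|f_i|^2/(g_im_i)\le2E(\xi)$.
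\end{IEEEproof}

\begin{myDef}
The \emph{asymmetry index} of the component is the least $\gamma\ge0$ such that
\begin{equation}\label{eq:gamma}
(\Im W(y))^2\le\gamma\,\|y\|_\pi^2\,\Re W(y)\quad\text{for all }y\in\mathbb C^n .
\end{equation}
\end{myDef}

By Lemma~\ref{lem:real}, $\gamma$ is finite. It is zero if $H$ is symmetric. Geometrically,~\eqref{eq:gamma} places a weighted numerical range of $H^{-1}$ inside a parabola. In particular, each eigenvalue $\mu$ of $H^{-1}$ satisfies $(\Im\mu)^2\le\gamma\Re\mu$.

The second lemma is a form of the known comparison between a nonreversible network and its symmetrization~\cite{gaud}.

\begin{myLem}\label{lem:res}
Join $i$ and $j$ by a simple path whose links may be traversed in either direction. Let $R$ be the sum of $2/F_{kl}$ over its links $(k,l)$. Then $K_{ii}-K_{ij}$ and $K_{ii}-K_{ji}$ both lie in $[0,R]$.
\end{myLem}
\begin{IEEEproof}
The vector $K_{ii}\mathbf 1-Ke_i$ vanishes at $i$, and its image under $M$ is nonnegative away from $i$. Deleting row and column $i$ of $M$ leaves a matrix with nonnegative inverse, so $K_{ji}\le K_{ii}$. Using $M^T$ gives $K_{ij}\le K_{ii}$. The same holds with $i$ and $j$ exchanged. Both differences are thus at most $\rho=K_{ii}+K_{jj}-K_{ij}-K_{ji}$.

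For $x=K(e_i-e_j)$ we have $\rho=x_i-x_j=E(x)$. Cauchy--Schwarz along the path gives $(x_i-x_j)^2\le RE(x)$. Hence $\rho\le R$.
\end{IEEEproof}

\subsection{A Bound Independent of the Platoon Size}

\begin{myTheo}\label{th:index}
Every cyclic component of a topology in $\mathbb G(r,\Delta)$ has asymmetry index $\gamma\le8r^8\Delta^r$.
\end{myTheo}

The matrix $K$ is dense, so its skew part couples all vehicles. The idea is to split that part into two triangular sums. One is a local expression in $\xi$, the other is a local expression in $\tilde\xi$, and these two vectors have the same energy.

\begin{IEEEproof}
\emph{Step 1: localization.} For fixed $i$, write $q_j=K_{ii}-K_{ij}$ and $\tilde q_j=K_{ii}-K_{ji}$, and set
\[
X_i=\sum_{k>i}q_kf_k,\qquad \tilde X_i=\sum_{k>i}\tilde q_kf_k .
\]
Since $\Im f^*Kf=\sum_{i<k}(K_{ik}-K_{ki})\Im(\bar f_if_k)$,
\begin{equation}\label{eq:im}
\Im W(y)=\Im\sum_i\bar f_i(\tilde X_i-X_i).
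\end{equation}
By~\eqref{eq:balance}, $(M^Tq)_k=0$ for $k>i$. Therefore
\[
X_i=\sum_{k>i}\bigl[q_k(M\xi)_k-\xi_k(M^Tq)_k\bigr].
\]
On expanding, the terms with both indices above $i$ cancel. Let $\mathcal C_i$ be the set of pairs $(j,k)$ with $j\le i<k$ and $k-j\le r$. It has at most $r^2$ elements. By (A2), and by the same argument for $M^T$,
\begin{align*}
X_i&=\sum_{\mathcal C_i}(F_{jk}q_j\xi_k-F_{kj}q_k\xi_j),\\
\tilde X_i&=\sum_{\mathcal C_i}(F_{kj}\tilde q_j\tilde\xi_k-F_{jk}\tilde q_k\tilde\xi_j).
\end{align*}
These identities hold for every $f$. Taking $f=h_1e_1$, so that $\xi=\tilde\xi=\mathbf 1$, shows that each of
\[
c_{jk}=F_{jk}q_j-F_{kj}q_k,\qquad \tilde c_{jk}=F_{kj}\tilde q_j-F_{jk}\tilde q_k
\]
sums to zero over $\mathcal C_i$. Summation by parts now gives
\begin{equation}\label{eq:local}
\begin{aligned}
X_i&=\sum_{\mathcal C_i}F_{jk}q_j(\xi_k-\xi_j)+\sum_lQ_l(\xi_l-\xi_{l-1}),\\
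\tilde X_i&=\sum_{\mathcal C_i}F_{jk}\tilde q_k(\tilde\xi_k-\tilde\xi_j)+\sum_l\tilde Q_l(\tilde\xi_l-\tilde\xi_{l-1}),
\end{aligned}
\end{equation}
where $2\le l\le n$ and, with all sums restricted to $\mathcal C_i$,
\begin{equation}\label{eq:Q}
\begin{aligned}
Q_l&=\sum_{j\ge l}c_{jk}=-\sum_{j<l}c_{jk},\\
\tilde Q_l&=\sum_{k\ge l}\tilde c_{jk}=-\sum_{k<l}\tilde c_{jk}.
\end{aligned}
\end{equation}
Thus $Q_l=0$ unless $i-r+2\le l\le i$, and $\tilde Q_l=0$ unless $i+2\le l\le i+r$.

\emph{Step 2: comparison of weights.} The inequalities $Hh\ge0$ and $H^T\tilde h\ge0$ imply
\begin{equation}\label{eq:harnack}
a_{jk}=1\ \Longrightarrow\ h_k\le\Delta h_j,\quad \tilde h_j\le\Delta\tilde h_k .
\end{equation}
By (A3), $a_{l,l-1}=1$. Hence $\varphi_l=\Delta^lh_l$ is nondecreasing and $\psi_l=\Delta^{-l}\tilde h_l$ is nonincreasing. Also $m_l=\varphi_l\psi_l$ and $F_{l,l-1}=\Delta\varphi_{l-1}\psi_l$. For $j\le k$, it follows that
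\begin{equation}\label{eq:R}
R_{jk}:=\sum_{l=j+1}^k\frac2{F_{l,l-1}}\le\frac{2(k-j)}{\Delta\varphi_j\psi_k}.
\end{equation}

Let $(j,k)\in\mathcal C_i$ and $T=\Delta^{r+1}$, and let $F$ stand for either $F_{jk}$ or $F_{kj}$. Equation~\eqref{eq:balance} gives $F\le\Delta\min\{m_j,m_k\}$. Moreover, $F_{kj}\le h_j\tilde h_k$, and $F_{jk}\le\Delta^2h_j\tilde h_k$ by~\eqref{eq:harnack}. So $F\le\Delta T\varphi_j\psi_k$. Combining these bounds with~\eqref{eq:R},
\begin{equation}\label{eq:FR}
\begin{aligned}
FR_{ji}&\le2(i-j)\min\{\psi_j,T\psi_k\}/\psi_i,\\
FR_{ik}&\le2(k-i)\min\{\varphi_k,T\varphi_j\}/\varphi_i .
\end{aligned}
\end{equation}
Finally,~\eqref{eq:harnack} shows that
\begin{equation}\label{eq:back}
F_{jk}>0\ \Longrightarrow\ T\varphi_j\ge\varphi_k\ge\varphi_i,\quad T\psi_k\ge\psi_j\ge\psi_i .
\end{equation}

\emph{Step 3: the coefficients in~\eqref{eq:local}.} Lemma~\ref{lem:res}, applied along predecessor links, gives
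\begin{equation}\label{eq:direct}
0\le q_j,\tilde q_j\le R_{ji},\qquad 0\le q_k,\tilde q_k\le R_{ik}.
\end{equation}
Paths that start with the link between $j$ and $k$ give
\begin{equation}\label{eq:detour}
Fq_j,F\tilde q_j\le2+FR_{ik},\quad Fq_k,F\tilde q_k\le2+FR_{ji}.
\end{equation}
We claim that
\begin{equation}\label{eq:coef}
\begin{aligned}
F_{jk}q_j,\ F_{kj}q_k&\le2r\min\{T\varphi_j/\varphi_i,\ \psi_j/\psi_i\},\\
F_{kj}\tilde q_j,\ F_{jk}\tilde q_k&\le2r\min\{\varphi_k/\varphi_i,\ T\psi_k/\psi_i\}.
\end{aligned}
\end{equation}
The $\psi$-bounds on the terms with $q_j,\tilde q_j$, and the $\varphi$-bounds on those with $q_k,\tilde q_k$, follow from~\eqref{eq:direct} and~\eqref{eq:FR}.

For the other four bounds use~\eqref{eq:detour} and~\eqref{eq:FR}. We always have $i-j\le r-1$. We also have $k-i\le r-1$ unless $j=i$, in which case $q_j=\tilde q_j=0$. The additive constant $2$ is absorbed because the relevant ratio is at least one. For $F_{kj}q_k$ and $F_{kj}\tilde q_j$ this is monotonicity, and for nonzero $F_{jk}q_j$ and $F_{jk}\tilde q_k$ it is~\eqref{eq:back}. This proves~\eqref{eq:coef}.

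By~\eqref{eq:R} and~\eqref{eq:direct}, $m_iq_j\le2r\varphi_i/(\Delta\varphi_j)$ and $m_i\tilde q_k\le2r\psi_i/(\Delta\psi_k)$. Multiplying by the bounds in~\eqref{eq:coef} that contain $T$ yields
\begin{equation}\label{eq:b1}
m_i(F_{jk}q_j)^2,\ m_i(F_{jk}\tilde q_k)^2\le4r^2\Delta^rF_{jk}.
\end{equation}
Next, $c_{jk}$ and $\tilde c_{jk}$ are differences of nonnegative terms, so their moduli also obey~\eqref{eq:coef}. The two expressions for $Q_l$ in~\eqref{eq:Q} give
\[
|Q_l|\le2r\nu_1\psi_l/\psi_i,\qquad |Q_l|\le2r\nu_2T\varphi_{l-1}/\varphi_i ,
\]
where $\nu_1,\nu_2$ count the terms and $\nu_1+\nu_2\le r^2$. Likewise, with the corresponding counts,
\[
|\tilde Q_l|\le2r\tilde\nu_1T\psi_l/\psi_i,\qquad |\tilde Q_l|\le2r\tilde\nu_2\varphi_{l-1}/\varphi_i .
\]
Multiplying each pair gives
\begin{equation}\label{eq:b2}
m_iQ_l^2,\ m_i\tilde Q_l^2\le r^6T\varphi_{l-1}\psi_l=r^6\Delta^rF_{l,l-1}.
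\end{equation}

\emph{Step 4: summation.} Each line of~\eqref{eq:local} has at most $r^2$ terms of the first kind and $r-1$ of the second, on distinct directed links. For $r\ge2$ we have $4r^4+(r-1)r^6\le r^7$. By~\eqref{eq:b1},~\eqref{eq:b2} and Cauchy--Schwarz,
\[
m_i|X_i|^2\le r^7\Delta^r\sum F_{jk}|\xi_j-\xi_k|^2,
\]
where the sum runs over the links occurring in $X_i$. The analogous bound holds for $\tilde X_i$ and $\tilde\xi$. A link occurs for at most $r$ values of $i$. Hence~\eqref{eq:energy} and~\eqref{eq:dict} give
\[
\sum_im_i|X_i|^2,\ \sum_im_i|\tilde X_i|^2\le2r^8\Delta^r\Re W(y).
\]
Applying Cauchy--Schwarz to~\eqref{eq:im}, we conclude that
\[
|\Im W(y)|\le2\|y\|_\pi\sqrt{2r^8\Delta^r\Re W(y)},
\]
which is the assertion.
\end{IEEEproof}

\section{Stability Region and Controller Synthesis}\label{sec:region}

\subsection{Stability Region on Directed Graphs}
Write $\delta_i=\tau_ik_{iv}-k_{ia}$. The proof below separates the vehicles from the network by a numerical-range argument, a principle also used in~\cite{lestas,wang}. Here the separating sets come from the parabola~\eqref{eq:gamma}, which has the same shape as the low-frequency response of a vehicle loop.

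\begin{myTheo}\label{th:region}
Consider a heterogeneous platoon on any directed graph with a spanning tree rooted at the leader. For each cyclic component, with index $\gamma$, choose $\alpha,\beta,\eta\ge0$ such that $4\alpha\beta\ge\gamma$. Suppose that each vehicle of that component satisfies~\eqref{eq:dag} and, with $\ell_i=\tau_i+\beta+\eta$,
\begin{subequations}\label{eq:new}
\begin{align}
b_i&:=k_{iv}-\alpha-\ell_ik_{ip}>0,\label{eq:newa}\\
\ell_i\delta_i&\le\tau_i^2(k_{iv}-\alpha)+\frac\eta{2g_i}+\tau_i\sqrt{\frac{\eta b_i}{g_i}} .\label{eq:newb}
\end{align}
\end{subequations}
Then the platoon is stable if and only if every vehicle on no cycle satisfies~\eqref{eq:dag}. On $\mathbb G(r,\Delta)$, any choice with $\alpha\beta\ge2r^8\Delta^r$ is admissible for all components and all $N$.
\end{myTheo}
\begin{IEEEproof}
The last sentence follows from Theorem~\ref{th:index}. Since~\eqref{eq:char} factors, it remains to show that the factor of each cyclic component is Hurwitz.

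For $t\in[0,1]$, let
\[
Z_t=tH^{-1}+(1-t)\diag\{1/g_i\},\qquad W_t=y^*\Pi Z_ty .
\]
By Lemma~\ref{lem:real}, $\Re W_t>0$ for $y\ne0$, so $Z_t$ is invertible. We claim that for $\omega>0$,
\begin{multline}\label{eq:net}
\omega\Im W_t\le\alpha\|y\|_\pi^2+(\beta+\eta)\omega^2\Re W_t\\
-\eta\omega^2\sum_i\frac{\pi_i|y_i|^2}{2g_i}.
\end{multline}
At $t=1$,~\eqref{eq:gamma} and the arithmetic--geometric mean inequality give $\omega\Im W\le\alpha\|y\|_\pi^2+\beta\omega^2\Re W$, and Lemma~\ref{lem:real} supplies the rest. At $t=0$, the left side is zero and the right side is nonnegative. Both sides are affine in $t$, so the claim holds.

Consider the real polynomials
\[
\chi_t(s)=\det\bigl(\diag\{\tau_is^3+s^2\}+\diag\{k_i(s)\}Z_t^{-1}\bigr).
\]
They depend continuously on $t$ and have degree $3n$ with leading coefficient $\prod_i\tau_i$. By~\eqref{eq:dag}, $\chi_0$ is Hurwitz and $\chi_t(0)\ne0$. It suffices to exclude roots $\ii\omega$ with $\omega>0$.

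Such a root gives a vector $y\ne0$ with $(Z_ty)_i=z_iy_i$, where $z_i=k_i(\ii\omega)/[\omega^2(1+\ii\tau_i\omega)]$. Thus $W_t=\sum_i\pi_i|y_i|^2z_i$. A direct calculation gives
\begin{align*}
(1+\tau_i^2\omega^2)\,\omega^2\Re z_i&=k_{ip}+\delta_i\omega^2,\\
(1+\tau_i^2\omega^2)\,\omega\Im z_i&=k_{iv}-\tau_ik_{ip}+(\tau_i^2k_{iv}-\tau_i\delta_i)\omega^2 .
\end{align*}
With $\sigma_i=\tau_i\omega^2\sqrt{\eta/g_i}$, it follows from~\eqref{eq:new} that
\begin{align*}
&(1+\tau_i^2\omega^2)\Bigl[\omega\Im z_i-\alpha-(\beta+\eta)\omega^2\Re z_i+\frac{\eta\omega^2}{2g_i}\Bigr]\\
&\quad=b_i+\Bigl[\tau_i^2(k_{iv}-\alpha)-\ell_i\delta_i+\frac\eta{2g_i}\Bigr]\omega^2+\frac{\sigma_i^2}2\\
&\quad\ge b_i-\sigma_i\sqrt{b_i}+\sigma_i^2/2\ \ge\ b_i/2>0 .
\end{align*}
Summing the brackets in the first line with weights $\pi_i|y_i|^2$ contradicts~\eqref{eq:net}.
\end{IEEEproof}

\begin{myRem}
A DAG has no cyclic component, and Theorem~\ref{th:region} then reduces to~\eqref{eq:dag}. On a component whose links are all reciprocal, one may take $\alpha=\beta=\eta=0$. The conditions become $k_{ip}>0$, $k_{iv}>\tau_ik_{ip}$ and $k_{ia}\ge0$.
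\end{myRem}

\subsection{Closed-Form Design of Feedback Gains}
In the following design, each vehicle needs only its own lag, its number of neighbors and a few shared constants.

\begin{myCor}\label{cor:design}
Let $\Gamma\ge0$ bound the indices of all cyclic components; on $\mathbb G(r,\Delta)$ one may take $\Gamma=8r^8\Delta^r$. Suppose that $0<\underline\tau\le\tau_i\le\bar\tau$ and $k_{iv}\ge\kappa>0$ for all $i$, and put $\beta=\Gamma/(2\kappa)$. The platoon is stable in each of the following cases.
\begin{enumerate}
\item For some $\varepsilon\in(0,1]$ and all $i$,
\[
\delta_i\le\frac{1-\varepsilon}{2g_i},\qquad 0<k_{ip}<\frac{\varepsilon\kappa^2}{2\bar\tau\kappa+\Gamma}.
\]
\item With $\eta=(1+\beta/\underline\tau)^2/\kappa$, for all $i$,
\[
\delta_i\le\frac1{2g_i},\qquad 0<k_{ip}<\frac\kappa{4(\bar\tau+\beta+\eta)}.
\]
\end{enumerate}
\end{myCor}
\begin{IEEEproof}
In both cases $1+g_ik_{ia}=1+g_i\tau_ik_{iv}-g_i\delta_i>1/2$ and $\tau_ik_{ip}<k_{iv}/2$. Thus~\eqref{eq:dag} holds. Take $\alpha=\kappa/2$, so that $4\alpha\beta=\Gamma$.

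In case 1), choose $\eta=(1-\varepsilon)(\bar\tau+\beta)/\varepsilon$. Then $\ell_i\le(\bar\tau+\beta)/\varepsilon$. Hence $\ell_ik_{ip}<\kappa/2$ and $\ell_i\delta_i\le\eta/(2g_i)$, which gives~\eqref{eq:new}.

In case 2), $b_i>\kappa/4$. Since $g_i\ge1$, we get $\tau_i\sqrt{\eta b_i/g_i}\ge(\tau_i+\beta)/(2g_i)$. The right side of~\eqref{eq:newb} is therefore at least $\ell_i/(2g_i)\ge\ell_i\delta_i$.
\end{IEEEproof}

\subsection{Exact Limits of Size-Independent Design}
We now show that the threshold on $\delta_i$ and the exponential dependence on $r$ are both necessary. The first lemma turns one complex eigenvalue into a constraint on the gains.

\begin{myLem}\label{lem:nec}
Suppose that a platoon of identical vehicles, with parameters $(\tau,k_p,k_v,k_a)$ and $k_p,k_v>0$, is stable. Then each eigenvalue $A+\ii B$ of $G^{-1}$ with $B\ne0$ satisfies
\begin{equation}\label{eq:nec}
\frac{k_pB^2}{k_v^2}+\tau k_v-k_a<A\Bigl(1+\frac{\tau^2k_v^2}{B^2}\Bigr).
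\end{equation}
\end{myLem}
\begin{IEEEproof}
Let $\mu=A+\ii B$. We have $A>0$ and may assume $B>0$. The polynomial~\eqref{eq:char} has the factor $\mu(\tau s^3+s^2)+k_as^2+k_vs+k_p$. Its reversal $k_ps^3+k_vs^2+(k_a+\mu)s+\tau\mu$ is therefore Hurwitz. At $s=\ii\omega$, the reversal equals $U+\ii V$ with
\begin{align*}
U&=-k_v\omega^2-B\omega+\tau A,\\
V&=-k_p\omega^3+(k_a+A)\omega+\tau B .
\end{align*}
The argument of a Hurwitz polynomial has positive derivative along the imaginary axis, so $UV'-VU'>0$.

The quadratic $U$ has a root $-\omega_0$ with $\omega_0>B/k_v$, and $U'(-\omega_0)>0$. Hence $V(-\omega_0)<0$. Substituting $B=k_v\omega_0-\tau A/\omega_0$ gives
\[
k_p\omega_0^2+\tau k_v-k_a<A(1+\tau^2/\omega_0^2).
\]
Now use $\omega_0>B/k_v$.
\end{IEEEproof}

\begin{myLem}\label{lem:graphs}
Fix $\Delta\ge2$, and consider topologies in which every follower listens to its predecessor and $g_i\le\Delta$.
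\begin{enumerate}
\item Over all such topologies, the eigenvalues of $G^{-1}$ accumulate at every point of the line $\Re\mu=1/(2\Delta)$.
\item For each large $r$, one such topology lies in $\mathbb G(r,\Delta)$ and has an eigenvalue $\mu_r$ of $G^{-1}$, where $\Delta^{-r}\mu_r$ converges to a nonreal number as $r\to\infty$.
\end{enumerate}
\end{myLem}
\begin{IEEEproof}
1) Take $N=n\Delta$ with $n\ge3$, and group the followers into the residue classes $1,\dots,n$ modulo $n$. Each vehicle listens to all $\Delta$ members of the cyclically preceding class, except that vehicle $1$ listens to the leader instead of vehicle $N$.

Let $\zeta^n=1-\Delta^{-2}$. Define $x=\zeta^{n-c}$ on class $c\ge2$. On class $1$, put $x=1/\zeta$, except that $x_1=(\Delta-1)/(\Delta\zeta)$. The mean of $x$ on class $1$ is $\zeta^{n-1}$, so $Gx=\Delta(1-\zeta)x$. As $n\to\infty$, these eigenvalues accumulate at every point of the circle $|\lambda-\Delta|=\Delta$. Inversion maps this circle, less the origin, onto the stated line.

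2) A \emph{block} consists of $m+\Delta-1$ consecutive vehicles. All listen to their predecessors, and the first $m$ also listen to the last $\Delta-1$. Number them $1,\dots,m+\Delta-1$, and let $x_0$ be the entry of the vehicle just ahead.

We solve the rows of $Gx=\lambda x$ in the block backwards from a last entry equal to $1$. This gives $x_m=(1-\lambda)^{\Delta-1}$ and
\[
x_{l-1}=(\Delta-\lambda)x_l-S\quad(l\le m),\qquad S=\sum_{j=0}^{\Delta-2}(1-\lambda)^j .
\]
With $x_\star=S/(\Delta-1-\lambda)$, we obtain
\[
x_0=P_m(\lambda):=x_\star+(\Delta-\lambda)^m\bigl[(1-\lambda)^{\Delta-1}-x_\star\bigr].
\]
As $\lambda\to0$, $x_\star\to1$ and the bracket equals $-c\lambda+O(\lambda^2)$, where $c=\Delta/2+1/(\Delta-1)$. Neither depends on $m$. Hence
\begin{equation}\label{eq:P}
P_m\bigl(\zeta/(c\Delta^m)\bigr)\to1-\zeta\qquad(m\to\infty),
\end{equation}
locally uniformly in $\zeta\in\mathbb C$.

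Arrange five single vehicles and three blocks behind the leader in the order
\[
s_1,\ \mathcal B_1,\ s_2,\ s_2',\ \mathcal B_2,\ s_3,\ s_3',\ \mathcal B_3 ,
\]
and let $t_j$ be the last vehicle of $\mathcal B_j$. Besides their predecessors, $s_1,s_2,s_3,s_2',s_3'$ listen to $s_2,s_3,t_3,t_1,t_2$, respectively. The longest link has length $r=m+\Delta+1$.

Write $\theta=2-\lambda$ and $w=1/P_m(\lambda)$, and denote entries of $x$ by the names of the vehicles. The equation $Gx=\lambda x$ reduces to
\begin{gather*}
t_1=ws_1,\qquad t_2=ws_2',\qquad t_3=ws_3',\\
\theta s_1=s_2,\qquad \theta s_2=t_1+s_3,\qquad \theta s_2'=s_2+t_1,\\
\theta s_3'=s_3+t_2,\qquad \theta s_3=t_2+t_3 .
\end{gather*}
For $s_1=1$, the first seven equations give $s_3=\theta^2-w$, $t_2=w(\theta+w)/\theta$ and $t_3=w(s_3+t_2)/\theta$. The last one becomes
\begin{equation}\label{eq:ring}
w(\theta+w)^2-\theta(\theta^2-w)^2=0 .
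\end{equation}
At $\theta=2$, the left side is $w^3+2w^2+20w-32$. Its derivative is positive on $\mathbb R$, so it has a nonreal root $w_0$. Put $\zeta_0=1-1/w_0$, which is nonreal. By~\eqref{eq:P} and Hurwitz's theorem on zeros of analytic functions,~\eqref{eq:ring} has solutions $\lambda_m$ with $c\Delta^m\lambda_m\to\zeta_0$. Take $\mu_r=1/\lambda_m$.
\end{IEEEproof}

Let $\mathcal K\subset(0,\infty)\times\mathbb R^2$ be a nonempty compact set of triples $(\tau,k_v,k_a)$. Consider all platoons, of every size, with topology in $\mathbb G(r,\Delta)$ and with $(\tau_i,k_{iv},k_{ia})\in\mathcal K$ for each $i$. Define $\bar k(r)$ as the supremum of the numbers $k\ge0$ such that all these platoons are stable whenever every $k_{ip}$ lies in $(0,k)$.

\begin{myTheo}\label{th:exact}
Fix an integer $\Delta\ge2$ and a set $\mathcal K$ as above.
\begin{enumerate}
\item We have $\bar k(r)>0$ for every $r\ge2$ if and only if
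\begin{equation}\label{eq:iff}
k_v>0\quad\text{and}\quad \tau k_v-k_a\le\frac1{2\Delta}\qquad\text{on }\mathcal K .
\end{equation}
\item If both inequalities in~\eqref{eq:iff} hold strictly on $\mathcal K$, there are $C_1,C_2>0$, depending only on $\mathcal K$ and $\Delta$, such that
\[
C_1r^{-8}\Delta^{-r}\le\bar k(r)\le C_2\Delta^{-r}\qquad(r\ge2).
\]
In particular, $\bar k(r)^{1/r}\to1/\Delta$.
\end{enumerate}
\end{myTheo}
\begin{IEEEproof}
Under~\eqref{eq:iff}, compactness provides $\underline\tau$, $\bar\tau$ and $\kappa$, and case 2) of Corollary~\ref{cor:design} gives $\bar k(r)>0$. Under strict inequality, compactness also provides $\varepsilon$, and case 1) gives the lower bound in statement 2).

Conversely, suppose $\bar k(r)>0$ for all $r$. Condition~\eqref{eq:dag} for a single follower forces $k_v>0$. Suppose that some triple in $\mathcal K$ has $\tau k_v-k_a>1/(2\Delta)$. Choose $B_0>0$ with
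\[
\tau k_v-k_a>\frac1{2\Delta}\Bigl(1+\frac{\tau^2k_v^2}{B_0^2}\Bigr).
\]
By part 1) of Lemma~\ref{lem:graphs}, some $G^{-1}$ has an eigenvalue so close to $1/(2\Delta)+\ii B_0$ that~\eqref{eq:nec} fails for every $k_p>0$. This topology lies in $\mathbb G(r,\Delta)$ for large $r$, so $\bar k(r)=0$, a contradiction.

For the upper bound, fix a triple in $\mathcal K$ and apply~\eqref{eq:nec} to the eigenvalue $\mu_r$ of Lemma~\ref{lem:graphs}. Here $A=O(\Delta^r)$, while $\Delta^{-r}|B|$ has a positive limit. Stability thus requires $k_p=O(\Delta^{-r})$. The finitely many remaining values of $r$ are covered by enlarging $C_2$, because~\eqref{eq:dag} for a single follower makes $\bar k(r)$ finite.
\end{IEEEproof}

\begin{myRem}
Since $\gamma\ge(\Im\mu_r)^2/\Re\mu_r$, the same topologies show that the factor $\Delta^r$ in Theorem~\ref{th:index} is optimal. The polynomial factor has not been optimized, and the resulting worst-case position gains are very small. When the topology is known, its own index should be used in Theorem~\ref{th:region}.
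\end{myRem}

\section{Examples}\label{sec:examples}
The following two families both have range $2$ and at most two neighbors per vehicle. The first satisfies (A3) and the second does not.

\subsection{A Chain of Directed Triangles}
Let $N=2n+1$. Each follower listens to its predecessor, and vehicle $2t-1$ also listens to vehicle $2t+1$ for $t=1,\dots,n$. The followers form one component, and no link is reciprocal. Since $G\mathbf 1=G^T\mathbf 1=e_1$, we have $\Pi=I$.

For $y=Gx$, put $\phi_t=x_{2t+1}-(x_{2t}+x_{2t-1})/2$ and note that $y_{2t}=x_{2t}-x_{2t-1}$. Collecting the terms of $W=y^*x$ by triangles gives
\[
W=|x_1|^2+\sum_{t=1}^n\Bigl(|\phi_t|^2+\tfrac34|y_{2t}|^2+\ii\Im(\bar\phi_ty_{2t})\Bigr).
\]
By Cauchy--Schwarz, $\gamma\le1$ for every $n$. Take $\alpha=1$, $\beta=1/4$ and $\eta=0$ in Theorem~\ref{th:region}. Then any mixture of vehicles with
\[
\tau_i\le0.6,\quad 0<k_{ip}\le2,\quad k_{iv}\ge3,\quad k_{ia}\ge\tau_ik_{iv}
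\]
is stable on this topology, at every length.

\subsection{A Folded Ring}
Order the followers cyclically as $1,3,5,\dots,6,4,2$. Each listens to the previous vehicle in this cyclic order, and vehicle $1$ also listens to the leader. Then (A1) and (A2) hold with $r=\Delta=2$.

The eigenvalues of $G$ solve $(2-\lambda)(1-\lambda)^{N-1}=1$. With $\lambda=\zeta/N$, the left side tends to $2e^{-\zeta}$ locally uniformly. Hence there are eigenvalues $\lambda_N$ with $N\lambda_N\to\ln2+2\pi\ii$. For $\mu=1/\lambda_N$, the left side of~\eqref{eq:nec} grows like $N^2$ and the right side like $N$. Identical vehicles with any fixed $k_p,k_v>0$ and any $k_a$ are therefore unstable for large $N$.

This is the ring fragility of~\cite{tegling}, placed on a straight road. It shows that (A3) cannot be dropped: a spanning tree, which suffices for DAGs, does not give size-independent gains once cycles are present.

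\section{Conclusion}\label{sec:concl}
We have extended the stability region of~\cite{source} to heterogeneous platoons with directed cycles. With predecessor sensing, bounded degree and bounded range, the asymmetry index is bounded independently of the platoon size (Theorem~\ref{th:index}). This gives explicit sufficient conditions for the vehicles on cycles (Theorem~\ref{th:region}). For compact families of vehicles with $k_v>0$, the inequality $\tau k_v-k_a\le1/(2\Delta)$ decides whether small position gains give size-independent stability at every range. When it is strict, the admissible position gain decays at the exact exponential rate $\Delta^{-r}$ (Theorem~\ref{th:exact}).

These results concern asymptotic stability on a fixed topology with ideal communication. They do not assert string stability or a uniform convergence rate. Open questions include the correct polynomial factor in $r$, the decay rate of $\bar k(r)$ when equality holds in~\eqref{eq:iff}, and the effect of delays and switching links.

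\end{document}
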